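\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ker}{Ker}
\newcommand{\col}{\mathbf{col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{Data-Driven Observers for Sparse Descriptor Systems\\ with Generic Sensors and No State Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven observer designs use an offline record of the very states or disturbances that are to be estimated. This paper shows that, for sparse systems, this record is determined by the inputs and outputs. We consider descriptor systems with an unknown diagonal, possibly singular, leading matrix and $m$ known inputs. At most $\kappa$ equations are algebraic or disturbed, and the others form an unknown network with in- and out-degrees at most $s$. Suppose that the experiment has at least as many steps as there are states, and that its unmeasured state--input data matrix has row-rank deficiency $g$. We prove that $(4s+1)(g+1)+2\kappa+m+2$ known generic linear sensors determine the whole state record in its physical coordinates. This number is independent of the state dimension, and for $s\ge2$ it is optimal in the worst case within a factor of six. Under the usual excitation conditions, unknown input observers and extended state observers can therefore be designed without state or disturbance data. We also prove that $4s+2$ generic sensors determine an autonomous analytic network of degree at most $s$, with no parametric model, from its output behavior near an equilibrium with cyclic linearization. The results concern uniqueness and stability of the reconstruction; no polynomial-time algorithm is claimed.
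\end{abstract}

\section{Introduction}
State estimation recovers the unmeasured variables of a system from its inputs and outputs. In networks such as power grids and process plants, these variables are physical quantities attached to particular nodes. They obey both difference equations and algebraic constraints, which leads to descriptor models \cite{dai}. When such a model is unavailable, one would like to obtain the observer from data.

Designs based on the fundamental lemma \cite{willems} achieve this for standard systems with unknown inputs \cite{turan,disaro}. Zhang, Wang, Huang, Sun and Fernando \cite{zhang} extended them to descriptor systems and proved that their data-based existence conditions agree with the model-based ones. They also obtained extended state observers (ESOs) by regarding a disturbance as a state that has no equation. All these designs require the full state to be measured offline, and the ESO requires the disturbance to be measured as well. The input estimator of \cite{breukelman} avoids state data, but it records offline the input that is later estimated.

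The reason for this requirement is noted in \cite[Section 5]{zhang}: inputs and outputs do not change under a change of internal coordinates. Identification from input--output data \cite{moonen,gleizer} therefore returns an equivalence class of models. Knowing the output matrix does not resolve the ambiguity. With $n$ states and $p$ independent sensors, the coordinate changes that preserve it form a group of dimension $n(n-p)$.

Physical coordinates have one further property: in them, each equation involves only a few variables. Structure of this kind has been exploited in several ways. Structural identifiability \cite{glover} and network reconstruction \cite{goncalves} start from prescribed information on where the zeros are. Sparse dynamics can be learned from the full state \cite{fattahi}, and a sparse state can be recovered from random sensors when the dynamics are known \cite{wakin}. Dynamical sampling recovers spectral information on unknown dynamics from few sensors \cite{aldroubi}. Blind compressed sensing \cite{gleichman} treats static signals that are sparse in an unknown, constrained basis. In our problem the state is dense and never measured, the sensors are fixed, and both the graph and its weights are unknown. We know of no earlier result that recovers the physical state in this setting from a number of sensors independent of $n$.

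Our contributions are the following.
\begin{enumerate}
\item For descriptor systems with a diagonal leading matrix, $m$ inputs, and $s$-sparse equations outside $\kappa$ arbitrary rows, we prove that
\[
p_0=(4s+1)(g+1)+2\kappa+m+2
\]
known generic sensors determine a state record of at least $n$ steps and rank deficiency $g$. The plant and its signals need not be generic. On bounded sets of candidates, the reconstruction error is at most proportional to the output noise (Theorem~\ref{thm:main}).
\item For $s\ge2$ and all large $n$, we exhibit a record for which every choice of fewer than $s(g+1)+\kappa+m$ sensors fails. Thus $p_0$ has the optimal order in all four parameters (Theorem~\ref{thm:lower}).
\item Under the usual excitation conditions, we obtain deadbeat unknown input observers (UIOs) and ESOs of the form used in \cite{zhang} from input--output data and the output matrix alone (Theorem~\ref{thm:uio} and Corollary~\ref{cor:eso}).
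\item For autonomous analytic $s$-sparse networks with a cyclic linearization at the origin, we prove that $4s+2$ generic sensors determine the graph, the node functions and the state from the local output behavior (Theorem~\ref{thm:nonlinear}). Delay embedding \cite{takens,sauer} gives the state only up to an unknown change of coordinates.
\end{enumerate}

The proofs use dimension counts stratified by rank, a technique familiar from \cite{sauer}; see \cite{sontag} for dimension counts in parameter identification. A direct count is useless here, because the models have about $sn$ parameters, while hiding a rank-one error imposes only $p$ conditions on the sensors. The key observation is that \emph{an error of low rank can change a sparse model only in a few places}. As a result, the column spaces of the errors of rank $r$ depend on a number of parameters proportional to $r$, whatever the size of the network.

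Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:rec} proves the recovery theorem and the lower bound. Sections~\ref{sec:uio} and~\ref{sec:eso} treat UIOs and ESOs, Section~\ref{sec:nl} treats nonlinear networks, and Section~\ref{sec:ex} gives examples.

Notations: $\rk$, $\im$, $\Ker$ and $(\cdot)^\dagger$ denote rank, image, kernel and Moore--Penrose inverse, and $\|\cdot\|$ is the Frobenius norm. Vertical stacking is written $\col\{\cdot\}$, and $M_J$ consists of the rows of $M$ indexed by $J$. For a record $Z=[z(0),\dots,z(T)]$, we write $Z_p=[z(0),\dots,z(T-1)]$ and $Z_f=[z(1),\dots,z(T)]$. A square matrix is cyclic if each of its eigenvalues has geometric multiplicity one.

\section{Preliminaries and problem formulation}\label{sec:pre}
Consider the descriptor system
\begin{equation}\label{eq:sys}
Ex(k+1)=Ax(k)+Bu(k)+F\eta(k),\qquad y(k)=Cx(k),
\end{equation}
with state $x(k)\in\R^n$, known input $u(k)\in\R^m$, unknown input $\eta(k)$ and output $y(k)\in\R^p$. The matrix $E$ is diagonal and may be singular. The pencil $\lambda E-A$ need not be regular. The matrices $E,A,B,F$ are unknown, whereas $C$ is known.

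Row $i$ of the state equation is called \emph{ordinary} if $E_{ii}\ne0$ and the $i$th row of $F$ is zero, and \emph{exceptional} otherwise. Let $J$ be the set of ordinary rows. After scaling, $E_{ii}=1$ for $i\in J$.

\begin{definition}
A matrix is \emph{$s$-sparse} if each of its rows and each of its columns has at most $s$ nonzero entries.
\end{definition}

\begin{assumption}\label{as:sparse}
At most $\kappa$ rows are exceptional, and $[A\;\,B]_J$ is $s$-sparse.
\end{assumption}

Only the bounds $s$ and $\kappa$ are known. The set $J$ and the positions of the nonzero entries are not, and nothing is assumed about the exceptional rows.

An experiment produces $U_p=[u(0),\dots,u(T-1)]$ and $Y=[y(0),\dots,y(T)]=CX$. The state record $X=[x(0),\dots,x(T)]$ is not measured. Put
\[
D=\col\{X_p,U_p\},\qquad g=n+m-\rk D .
\]
We call $g$ the \emph{deficiency} of the record. The standard excitation condition for nonsingular systems is $g=0$. For a regular descriptor system, \cite[Assumption 3]{zhang} makes the slow state and the input linearly independent in the data, so $g$ is at most the dimension of the fast subsystem.

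\begin{definition}\label{def:adm}
A record $X'\in\R^{n\times(T+1)}$ is \emph{admissible} if there are a set $J'$ of at least $n-\kappa$ rows and an $s$-sparse matrix $[A'\;\,B']$ such that
\[
(X'_f)_{J'}=A'X'_p+B'U_p .
\]
It is \emph{$R$-admissible} if this holds with $\|X'\|\le R$ and $\|[A'\;\,B']\|\le R$.
\end{definition}

The true record is admissible. The problem is to decide when it is the only admissible solution of $CX'=Y$.

A property holds for \emph{generic} $C$ if it holds outside the zero set of a nonzero polynomial in the entries of $C$. The polynomial may depend on the plant and on the record $(X,U_p)$. In particular, the property holds with probability one if $C$ is drawn from a density independently of them.

Dimensions are counted over $\C$, and we use the following standard facts on constructible sets \cite{harris}. Images under regular maps are constructible, and taking an image or a Zariski closure does not increase dimension. A set that maps into a set of dimension $a$ with fibers of dimension at most $b$ has dimension at most $a+b$. The dimension of the image of an irreducible variety equals the rank of the differential at a general smooth point.

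\section{Recovery of the state data}\label{sec:rec}
For a constructible set $\mathcal Z$ of complex matrices with $n$ rows and for $r\ge1$, define
\[
d_r(\mathcal Z)=\dim\{\im Z:\ Z\in\mathcal Z,\ \rk Z=r\}.
\]
The dimension is taken in the Grassmannian of $r$-dimensional subspaces of $\C^n$, with $\dim\emptyset=-\infty$. These numbers control how many sensors are needed.

\begin{lemma}[Generic sensors]\label{lem:avoid}
If $d_r(\mathcal Z)<pr$ for all $r\ge1$, then a generic $p\times n$ matrix $C$ satisfies $CZ\ne0$ for every nonzero $Z\in\mathcal Z$.
\end{lemma}
\begin{proof}
The matrices $C$ that vanish on a given $r$-dimensional subspace form a space of dimension $p(n-r)$. Those that annihilate some $Z\in\mathcal Z$ of rank $r$ therefore form a constructible set of dimension at most $d_r(\mathcal Z)+p(n-r)<pn$. The union over $r\le n$ lies in the zero set of a nonzero polynomial.
\end{proof}

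The next lemma is the only place where sparsity enters the counts.

\begin{lemma}[Low-rank changes of a sparse matrix]\label{lem:sparse}
For any fixed matrix $\Theta$, the $s$-sparse matrices $\Theta'$ with $\rk(\Theta'-\Theta)\le\delta$ form a set of dimension at most $2s\delta$.
\end{lemma}
\begin{proof}
Put $\Delta=\Theta'-\Theta$. Cover the set by finitely many pieces by fixing the support of $\Theta'$, the rank $\delta'\le\delta$ of $\Delta$, and the position of an invertible $\delta'\times\delta'$ submatrix $\Delta_0$ of $\Delta$. Let $\Delta_1$ and $\Delta_2$ consist of the columns and of the rows of $\Delta$ through $\Delta_0$, respectively. Then $\Delta=\Delta_1\Delta_0^{-1}\Delta_2$. On each piece, $\Theta'$ is thus a rational function of its nonzero entries in $\delta'$ rows and $\delta'$ columns. There are at most $2s\delta'$ such entries.
\end{proof}

Even for a fixed model, the initial state and the exceptional rows contribute a number of parameters that grows with $n$ and $T$. The following notion shows that few of them affect the column space.

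\begin{definition}
A linear space $\mathcal L$ of matrices with $n$ rows has \emph{width at most $c$} if, for every matrix $Q$ with $n$ columns, there is a matrix $H$ with $c$ rows such that
\[
W\in\mathcal L,\quad HQW=0\qquad\Longrightarrow\qquad QW=0 .
\]
\end{definition}

\begin{lemma}[Column spaces in an affine family]\label{lem:fiber}
Let the linear space $\mathcal L$ have a subspace $\mathcal L_0$ of codimension at most $e$ and width at most $c$. Then $d_r(Z_0+\mathcal L)\le cr+e$ for every $Z_0$.
\end{lemma}
\begin{proof}
Let $Z$ be a smooth point of an irreducible component of the set of rank-$r$ matrices in $Z_0+\mathcal L$. It suffices to bound the rank of the differential of $Z\mapsto\im Z$ there. Choose $Q$ with $\Ker Q=\im Z$, and let $H$ be the corresponding matrix for $\mathcal L_0$.

A tangent vector $W$ lies in $\mathcal L$. It is the derivative at $t=0$ of a curve $S(t)V(t)$ through $Z$, where $S(t)$ has $r$ independent columns and $V(t)$ has $r$ independent rows. Since $QS(0)=0$,
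\[
QW=Q\dot S(0)V(0).
\]
Hence the rows of $QW$ lie in the $r$-dimensional row space of $Z$. Moreover, $QW=0$ implies $Q\dot S(0)=0$, which means that the differential vanishes on $W$.

On tangent vectors, the linear map $W\mapsto HQW$ therefore has rank at most $cr$. The tangent vectors in $\mathcal L_0$ with $HQW=0$ form a subspace of codimension at most $cr+e$ in the tangent space. They satisfy $QW=0$, so the differential vanishes on them.
\end{proof}

We now bound the width of a space of trajectories. The proof uses standard properties of controlled invariant subspaces \cite{trentelman}.

\begin{lemma}[Width of a trajectory space]\label{lem:width}
Let $M\in\C^{n\times n}$, $G\in\C^{n\times d}$ and $c>d\ge0$. Let $\mathcal S$ be the smallest $M$-invariant subspace containing $\im G$ and $c-d$ further given vectors.
\begin{enumerate}
\item[(a)] The cone $\mathcal K=\{v\in\mathcal S:\ Mv-\lambda v\in\im G\text{ for some }\lambda\in\C\}$ has dimension at most $c$.
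\item[(b)] If $T\ge n$, the records $[z(0),\dots,z(T)]$ of the solutions of
\begin{equation}\label{eq:aux}
z(k+1)=Mz(k)+Gw(k),\qquad z(0)\in\mathcal S,
\end{equation}
with $w$ arbitrary, form a space of width at most $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
All solutions stay in $\mathcal S$, so we restrict the system to $\mathcal S$.

(a) By the PBH test, adding $c-d$ columns makes $[\lambda I-M,\ G]$ surjective. Its kernel thus has dimension at most $c$ for each $\lambda$. The finitely many eigenvalues of $M$ therefore contribute a set of dimension at most $c$ to $\mathcal K$. All other $\lambda$ contribute the vectors $(\lambda I-M)^{-1}Gw$, which depend on $d+1\le c$ parameters.

(b) Fix $Q$, and let $\mathcal V$ be the largest $(M,G)$-controlled invariant subspace in $\Ker Q$. Replacing $M$ by $M+GK$ changes neither the records nor $\mathcal S$. We may thus make $\mathcal V$ invariant and pass to the quotient by it. So assume $\mathcal V=0$. Let $H$ be a generic matrix with $c$ rows, and suppose that $HQz(k)=0$ for $0\le k\le T$.

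We first show that $z(0)=0$. Each nonzero $v\in\mathcal K$ spans a controlled invariant subspace, so $Qv\ne0$. By (a), the lines in the cone $Q\mathcal K$ form a set of dimension less than $c$. Lemma~\ref{lem:avoid} then gives $HQv\ne0$ for all such $v$. Every nonzero controlled invariant subspace contains an eigenvector of some $M+GK$, and hence a nonzero element of $\mathcal K$. Therefore $\Ker HQ$ contains no such subspace. The initial states from which $HQz$ can be kept zero at times $0,\dots,t$ form the subspace $\mathcal V_t$ given by
\[
\mathcal V_0=\Ker HQ,\qquad \mathcal V_{t+1}=\Ker HQ\cap M^{-1}(\mathcal V_t+\im G).
\]
This sequence decreases strictly until it reaches a controlled invariant subspace. Thus $\mathcal V_n=0$, and $z(0)=0$.

Extend $w$ by zero. With $z(0)=0$, the formal power series $\sum_kQz(k)\zeta^k$ equals $P(\zeta)w(\zeta)$, where
\[
P(\zeta)=\zeta Q(I-\zeta M)^{-1}G,\qquad w(\zeta)=\textstyle\sum_kw(k)\zeta^k .
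\]
The rows of $P$ generate a submodule $\mathcal P$ of $\C[[\zeta]]^{1\times d}$, which is free of rank at most $d$. The vector space $\mathcal P/\zeta\mathcal P$ has dimension at most $d<c$ and is spanned by the rows of $P$. For generic $H$, it is also spanned by the rows of $HP$. By Nakayama's lemma these rows generate $\mathcal P$, so $P=\Lambda HP$ for a matrix $\Lambda$ of power series. Since $HPw$ vanishes modulo $\zeta^{T+1}$, so does $Pw$. Hence $Qz(k)=0$ for $0\le k\le T$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Recovery from input--output data]\label{thm:main}
Let Assumption~\ref{as:sparse} hold. Let $(X,U_p)$ be any record of \eqref{eq:sys} with $T\ge n$ and deficiency $g$, and let
\begin{equation}\label{eq:p0}
p\ge p_0=(4s+1)(g+1)+2\kappa+m+2 .
\end{equation}
Then the following statements hold for generic $C\in\R^{p\times n}$.
\begin{enumerate}
\item[(i)] $X$ is the only admissible record $X'$ with $CX'=Y$.
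\item[(ii)] For every $R$ there is a constant $L$ such that $\|X'-X\|\le L\|CX'-Y\|$ for all $R$-admissible records $X'$.
\end{enumerate}
\end{theorem}
\begin{proof}
There are finitely many sets $J'$ in Definition~\ref{def:adm}, so it suffices to treat each of them. Put $I=J\cap J'$ and $\Theta=[A\;\,B]_I$. Let $G$ consist of the columns of the $n\times n$ identity matrix with indices outside $I$. It has $d\le2\kappa$ columns.

(i) Let $X'$ be admissible, let $\Theta'=[A'\;\,B']$ now denote the rows of its model indexed by $I$, and put $Z=X'-X$. Subtracting the equations of the two records gives
\begin{equation}\label{eq:error}
(Z_f)_I-A'Z_p=(\Theta'-\Theta)D .
\end{equation}
Let $\mathcal Z$ be the set of complex $Z$ that satisfy \eqref{eq:error} for some complex $s$-sparse $\Theta'$. It is constructible and does not depend on $C$. We bound $d_r(\mathcal Z)$.

If $\rk Z=r$, the left side of \eqref{eq:error} has rank at most $2r$. The left kernel of $D$ has dimension $g$, so
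\[
\rk(\Theta'-\Theta)\le2r+g .
\]
By Lemma~\ref{lem:sparse}, the matrices $\Theta'$ for which \eqref{eq:error} has a solution of rank $r$ form a set of dimension at most $2s(2r+g)$.

Fix such a $\Theta'$ and a solution $Z_0$ of rank $r$. Let $M$ and $\bar B$ be $A'$ and $B'$ padded with zero rows outside $I$. The solutions of \eqref{eq:error} form the affine space $Z_0+\mathcal L$, where $\mathcal L$ is the space of all records of $z(k+1)=Mz(k)+Gw(k)$. Let $\mathcal S$ be the smallest $M$-invariant subspace containing $\im G$, the $m$ columns of $\bar B$, and the first column of $X+Z_0$. The columns $x'(k)$ of $X+Z_0$ satisfy
\[
x'(k+1)-Mx'(k)-\bar Bu(k)\in\im G,
\]
so they all lie in $\mathcal S$. Hence
\[
\dim\mathcal S\ge\rk X-r\ge n-g-r .
\]
The records in $\mathcal L$ that start in $\mathcal S$ thus form a subspace of codimension at most $g+r$. By Lemma~\ref{lem:width}(b), it has width at most $2\kappa+m+1$. Lemma~\ref{lem:fiber} yields
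\[
d_r(Z_0+\mathcal L)\le(2\kappa+m+1)r+g+r .
\]

Now project the set of pairs $(\Theta',\im Z)$ onto its first component. The bounds on the base and on the fibers give
\[
d_r(\mathcal Z)\le2s(2r+g)+(2\kappa+m+2)r+g<p_0r\qquad(r\ge1).
\]
By Lemma~\ref{lem:avoid}, for generic $C$ the equality $CZ=0$ forces $Z=0$.

(ii) Let $\mathcal Z_*$ be the set of complex $Z$ for which there are $s$-sparse matrices $\Theta_*=[A_*\;\,B_*]$ and $\Delta$ with
\begin{equation}\label{eq:tangent}
(\Theta_*-\Theta)D=0,\qquad (Z_f)_I-A_*Z_p=\Delta D .
\end{equation}
If $\rk Z=r$, then $\rk(\Theta_*-\Theta)\le g$ and $\rk\Delta\le2r+g$. By Lemma~\ref{lem:sparse}, these pairs $(\Theta_*,\Delta)$ form a set of dimension at most $4s(r+g)$. For a fixed pair, argue as in (i), with $\mathcal S$ built from $\Theta_*$, $G$ and $x(0)$. Since $(X_f)_I=\Theta_*D$, this subspace contains $\im X$ and has codimension at most $g$. Therefore
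\[
d_r(\mathcal Z_*)\le4s(r+g)+(2\kappa+m+1)r+g<p_0r .
\]
A generic $C$ thus satisfies (i) and annihilates no nonzero element of $\mathcal Z_*$.

Suppose that (ii) fails for such a $C$. Then there are $R$-admissible records $X_j$ with
\[
t_j:=\|X_j-X\|>j\,\|CX_j-Y\| .
\]
Passing to a subsequence, we may assume that their models have a common set $J'$ and a common support, and that the models, the records and the matrices $Z_j=(X_j-X)/t_j$ all converge. The limit of $X_j$ is admissible and has output $Y$, so it equals $X$ by (i).

Let $\Theta_j=[A_j\;\,B_j]$ be the rows of the models indexed by $I$, with limit $\Theta_*$. Then $\Theta_*D=(X_f)_I=\Theta D$, and \eqref{eq:error} becomes
\[
\big((Z_j)_f\big)_I-A_j(Z_j)_p=t_j^{-1}(\Theta_j-\Theta_*)D .
\]
The right side lies in the linear space of all products $\Delta D$ with $\Delta$ vanishing outside the common support. This space is closed, so $Z=\lim Z_j$ satisfies \eqref{eq:tangent}. But $\|Z\|=1$ and $CZ=0$, a contradiction.
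\end{proof}

\begin{remark}[Reconstruction and noise]
Suppose that $\tilde Y$ is measured in place of $Y$ and that $X$ is $R$-admissible. Let $\hat X$ minimize $\|CX'-\tilde Y\|$ over the compact set of $R$-admissible records. Then (ii) gives $\|\hat X-X\|\le2L\|\tilde Y-Y\|$. The minimization consists of finitely many polynomial optimization problems, one for each $J'$ and each support. We do not claim that it is efficient. The constant $L$ depends on the record, on $C$ and on $R$, and we do not bound it uniformly in $n$.
\end{remark}

Theorem~\ref{thm:main} does not ask the unknown input to be persistently exciting, and it needs no separate offline phase.

\begin{corollary}[Estimation without an offline experiment]
Under Assumption~\ref{as:sparse}, fix an infinite state--input trajectory of \eqref{eq:sys} whose record up to some time $T_0\ge n$ has deficiency $g$. If \eqref{eq:p0} holds, then for almost every $C$ and all $T\ge T_0$, the state $x(T)$ is determined by $u(0),\dots,u(T-1)$ and $y(0),\dots,y(T)$, as the last column of the unique admissible record with these outputs.
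\end{corollary}
\begin{proof}
The deficiency does not increase with $T$. Apply Theorem~\ref{thm:main} for each $T$, and take the union of the countably many exceptional null sets.
\end{proof}

The next theorem shows that every term in \eqref{eq:p0}, including the product of $s$ and $g$, is needed.

\begin{theorem}[Necessary number of sensors]\label{thm:lower}
Let $s\ge2$ and $g,\kappa,m\ge0$, and put $p_*=s(g+1)+\kappa+m$. For all $n\ge p_*$ and $T\ge n+m$, there are a system satisfying Assumption~\ref{as:sparse} and a record of it with deficiency $g$ such that, for every $C$ with fewer than $p_*$ rows, infinitely many admissible records have the same output. Moreover, $p_0<6p_*$.
\end{theorem}
\begin{proof}
Select $p_*$ distinct nodes: $g+1$ hubs, $s-1$ listeners assigned to each hub, $\kappa$ disturbed nodes, and $m$ integrators. Each hub has $x_i(k)=1$. Each integrator has $x_i(k)=\alpha_i^k+\beta_i^k$ and its own input $u_i(k)=x_i(k+1)-x_i(k)$. Every other node of the network has $x_i(k)=\lambda_i^k$. The numbers $1,\alpha_i,\beta_i,\lambda_i$ are positive and pairwise distinct.

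This record obeys a $2$-sparse model with $E=I$ and $A$ diagonal, in which each disturbed node has its own unknown input, equal to zero. The rows of $D$ span exactly $n+m-g$ distinct exponential sequences, so the deficiency is $g$.

If $C$ has fewer than $p_*$ rows, then $\Ker C$ contains a nonzero vector $v$ supported on the selected nodes. Scale it so that all $|v_i|<1$, and put $x'(k)=x(k)+v$. Then $Cx'=Cx$. The hubs, the integrators and the unselected nodes satisfy their original equations, and the disturbed rows are exceptional. A listener $i$ assigned to the hub $j$ satisfies
\[
x'_i(k+1)=\lambda_ix'_i(k)+\frac{(1-\lambda_i)v_i}{1+v_j}\,x'_j(k).
\]
The new model has at most two nonzero entries in each row and at most $s$ in each column. Hence $x'$ is admissible for every such scaling of $v$. Finally, $p_0\le(4s+3)(g+1)+2\kappa+m<6p_*$, because $s\ge2$.
\end{proof}

\begin{remark}
The sensors must jointly touch every node. If column $i$ of $C$ is zero, rescaling $x_i$ preserves both admissibility and the output. Sensors that mix many states are therefore unavoidable when their number is independent of $n$.
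\end{remark}

\section{Observer design with unknown inputs}\label{sec:uio}
Following \cite{zhang}, we seek an observer
\begin{equation}\label{eq:obs}
\hat x(k+1)=\Sigma_{X_p}\hat x(k)+\Sigma_{U_p}u(k)+\Sigma_{Y_p}y(k)+\Sigma_{Y_f}y(k+1)
\end{equation}
whose gains solve the data equation
\begin{equation}\label{eq:data}
X_f=\Sigma_{X_p}X_p+\Sigma_{U_p}U_p+\Sigma_{Y_p}Y_p+\Sigma_{Y_f}Y_f .
\end{equation}
For fixed gains to be valid on later trajectories, the experiment has to be representative.

\begin{assumption}\label{as:span}
Every trajectory of \eqref{eq:sys} satisfies $\col\{x(k),x(k+1),u(k)\}\in\im\col\{X_p,X_f,U_p\}$ for all $k$.
\end{assumption}

For regular systems, this is the conclusion of \cite[Lemma 2]{zhang} under the excitation condition \cite[Assumption 3]{zhang}. It concerns the experiment and does not require $X$ to be measured.

\begin{theorem}[UIO without state data]\label{thm:uio}
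Let Assumptions~\ref{as:sparse} and~\ref{as:span} hold, with $T\ge n$ and $p\ge p_0$. For generic $C$, equation \eqref{eq:data} is determined by $U_p$, $Y$, $C$, $s$ and $\kappa$, and it has a solution with $\Sigma_{X_p}$ nilpotent. For any such solution, the observer \eqref{eq:obs} satisfies $\hat x(k)=x(k)$ for $k\ge n$, along every trajectory of \eqref{eq:sys} and from every initial estimate.
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:main}(i). Let $M$ and $\bar B$ be $A_J$ and $B_J$ padded with zero rows, and let $G$ consist of the columns of the identity matrix with indices outside $J$. Every transition satisfies
\[
x(k+1)-Mx(k)-\bar Bu(k)\in\im G .
\]
Since $p\ge\kappa$, a generic $C$ is injective on $\im G$. Then $N=G(CG)^\dagger$ satisfies $(I-NC)G=0$, and for every matrix $K$,
\begin{equation}\label{eq:gains}
x(k+1)=\big((I-NC)M-KC\big)x(k)+(I-NC)\bar Bu(k)+Ky(k)+Ny(k+1).
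\end{equation}
In particular, these gains solve \eqref{eq:data}.

The smallest $M$-invariant subspace containing $\im G$, $\im\bar B$ and $x(0)$ contains $\im X$. Adding $g$ further vectors therefore generates $\C^n$. By Lemma~\ref{lem:width}(a), the resulting cone $\mathcal K$ has dimension at most $\kappa+m+1+g\le p$. This cone does not depend on $C$, so by Lemma~\ref{lem:avoid} a generic $C$ annihilates none of its nonzero elements.

If $(I-NC)Mv=\lambda v$, then $Mv-\lambda v=NCMv\in\im G$, so $v\in\mathcal K$. The pair $(C,(I-NC)M)$ thus passes the PBH test, and some real $K$ makes $(I-NC)M-KC$ nilpotent.

Finally, by Assumption~\ref{as:span}, any solution of \eqref{eq:data} satisfies the same relation on every transition of \eqref{eq:sys}. The error $e=x-\hat x$ then obeys $e(k+1)=\Sigma_{X_p}e(k)$.
\end{proof}

Once $X$ has been recovered, a nilpotent solution of \eqref{eq:data} is found by pole placement, as in \cite[Remark 5]{zhang}. Matching and detectability need not be assumed separately, since the sensor count already provides them.

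\section{Application to extended state observers}\label{sec:eso}
Consider the plant
\begin{equation}\label{eq:eso}
x(k+1)=A_0x(k)+B_0u(k)+E_0d(k),\qquad y(k)=C_0x(k)+F_0d(k),
\end{equation}
with an arbitrary disturbance $d(k)\in\R^q$. We use the augmentation of \cite[Section 5]{zhang}. The vector $\tilde x=\col\{x,d\}$ satisfies \eqref{eq:sys} with
\[
E=\begin{bmatrix}I&0\\0&0\end{bmatrix},\quad
A=\begin{bmatrix}A_0&E_0\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}B_0\\0\end{bmatrix},\quad F=0,\quad C=[C_0\;\,F_0].
\]

\begin{corollary}[ESO without state or disturbance data]\label{cor:eso}
Let the unknown matrix $[A_0\;\,E_0\;\,B_0]$ be $s$-sparse, and let the unmeasured matrix $\col\{\tilde X_p,U_p\}$ have full row rank. Suppose that
\[
p\ge4s+2q+m+3 .
\]
For a known generic $[C_0\;\,F_0]$, the data $(U_p,Y)$ determine the state record, the disturbance record and the matrices $A_0,B_0,E_0$. They also determine an observer of the form \eqref{eq:obs} that returns $x(k)$ and $d(k)$ exactly for $k\ge n+q$, along every trajectory of \eqref{eq:eso}.
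\end{corollary}
\begin{proof}
The augmented system has $\kappa=q$ and $g=0$, and the rank condition implies $T\ge n+q$. Theorem~\ref{thm:main} determines $\tilde X$, and then
\[
[A_0\;\,E_0\;\,B_0]=X_f\,\col\{\tilde X_p,U_p\}^\dagger .
\]
The exceptional rows are the last $q$, so $M$, $\bar B$ and $G$ in \eqref{eq:gains} are now known. The derivation of \eqref{eq:gains} and the choice of $K$ did not use Assumption~\ref{as:span}. They give a deadbeat observer for $\tilde x$.
\end{proof}

Thus the coordinate ambiguity noted in \cite{zhang} disappears under these assumptions. The disturbance is recovered in its physical units although it was never recorded.

\section{Extension to nonlinear networks}\label{sec:nl}
Consider the autonomous system
\begin{equation}\label{eq:nl}
x(k+1)=f(x(k)),\qquad y(k)=Cx(k),
\end{equation}
where $f$ is real analytic near the origin and $f(0)=0$. The state is thus the deviation from an equilibrium. We call $f$ \emph{$s$-sparse} if each component depends on at most $s$ variables and each variable enters at most $s$ components. The components are otherwise arbitrary, so the model class is infinite-dimensional. Write $f^k$ for the $k$th iterate, and put
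\[
\Psi_f(x)=\col\{Cx,Cf(x),\dots,Cf^n(x)\}.
\]

\begin{definition}
An analytic map $\tilde f$ with $\tilde f(0)=0$ \emph{reproduces the outputs of $f$} if, for every neighborhood $\tilde O$ of the origin in $\R^n$ on which $\Psi_{\tilde f}$ is defined, there is a neighborhood $O$ of the origin with $\Psi_f(O)\subseteq\Psi_{\tilde f}(\tilde O)$.
\end{definition}

\begin{theorem}[Nonlinear networks]\label{thm:nonlinear}
Let $f$ be $s$-sparse, let its Jacobian $A$ at the origin be cyclic, and let $p\ge4s+2$. For almost every $C\in\R^{p\times n}$, every $s$-sparse analytic map $\tilde f$ that reproduces the outputs of $f$ equals $f$ near the origin. Moreover, a state $x$ near the origin is an analytic function of $\Psi_f(x)$.
\end{theorem}
\begin{proof}
\emph{Step 1: construction of a conjugacy.} Let $\Phi_f$ consist of the first $n$ blocks of $\Psi_f$. Since $A$ is cyclic, $(C,A)$ is observable for generic $C$. Then $\Phi_f$ is an immersion at the origin, so there is an analytic $\Gamma$ with $\Gamma(\Phi_f(x))=x$ near the origin. This proves the last claim.

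Put $h=\Gamma\circ\Phi_{\tilde f}$ on a small ball $\tilde O$, and let $S\subseteq\tilde O$ be the set on which $\Psi_{\tilde f}=\Psi_f\circ h$. For each small $x$ there is $\tilde x\in\tilde O$ with $\Psi_{\tilde f}(\tilde x)=\Psi_f(x)$. Then $h(\tilde x)=x$ and $\tilde x\in S$. Thus $h(S)$ has positive measure, and so does $S$, because a smooth map of $\R^n$ sends null sets to null sets. By analyticity, $S=\tilde O$.

The first block of $\Psi_{\tilde f}=\Psi_f\circ h$ gives the first identity below. Applying $\Gamma$ to the last $n$ blocks gives the second:
\begin{equation}\label{eq:conj}
Ch(x)=Cx,\qquad h\circ\tilde f=f\circ h .
\end{equation}
It remains to prove that $h$ is the identity.

\emph{Step 2: a width bound.} For any $n\times n$ matrix $M$, the space $\mathcal L_M=\{W:WM=AW\}$ has width at most one. Indeed, given $Q$, take $H$ from Lemma~\ref{lem:width}(b) for the system $z(k+1)=Az(k)$, with $d=0$, $c=1$ and $\mathcal S=\C^n$. This is possible because $A$ is cyclic. If $W\in\mathcal L_M$ and $HQW=0$, then $HQA^kW=HQWM^k=0$ for all $k$. The lemma, applied to the solutions that start at the columns of $W$, gives $QW=0$.

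\emph{Step 3: the linear part.} Let $I+N$ and $\tilde A$ be the Jacobians of $h$ and $\tilde f$ at the origin. By \eqref{eq:conj}, $CN=0$ and
\[
N\tilde A-AN=A-\tilde A .
\]
Let $\mathcal Z$ be the set of all $N$ that solve this equation for some $s$-sparse $\tilde A$. If $\rk N=r$, then $\rk(\tilde A-A)\le2r$. For fixed $\tilde A$, the solutions form a translate of $\mathcal L_{\tilde A}$. Lemmas~\ref{lem:sparse} and~\ref{lem:fiber} give
\begin{equation}\label{eq:nlcount}
d_r(\mathcal Z)\le4sr+r<pr .
\end{equation}
For generic $C$, it follows that $N=0$ and $\tilde A=A$.

\emph{Step 4: the higher-order terms.} Suppose that $h(x)=x+h_k(x)+O(\|x\|^{k+1})$, where $h_k\ne0$ is homogeneous of degree $k\ge2$. Let $f_k$ and $\tilde f_k$ be the Taylor terms of degree $k$. Then \eqref{eq:conj} gives $Ch_k=0$ and the homological equation of normal form theory \cite{arnold},
\begin{equation}\label{eq:hom}
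h_k(Ax)-Ah_k(x)=f_k(x)-\tilde f_k(x).
\end{equation}
Use square brackets for the associated symmetric $k$-linear maps on $\C^n$. Fix, independently of $C$ and $\tilde f$, a basis with $Av_i\in\lambda_iv_i+\operatorname{span}\{v_j:j<i\}$. Among the tuples $(i_1,\dots,i_{k-1})$ for which the matrix
\[
N=h_k[v_{i_1},\dots,v_{i_{k-1}},\,\cdot\,]
\]
is nonzero, choose one with the smallest sum. Put $\theta=\lambda_{i_1}\cdots\lambda_{i_{k-1}}$. By minimality,
\[
h_k[Av_{i_1},\dots,Av_{i_{k-1}},Ax]=\theta NAx .
\]
Polarizing \eqref{eq:hom} therefore yields
\begin{equation}\label{eq:twist}
N(\theta A)-AN=\Theta-\tilde\Theta,
\end{equation}
where $\Theta=f_k[v_{i_1},\dots,v_{i_{k-1}},\,\cdot\,]$ and $\tilde\Theta$ is defined in the same way from $\tilde f_k$. Up to the factor $1/k!$, the matrix $\tilde\Theta$ is an iterated directional derivative of the Jacobian of $\tilde f$ at the origin. Hence it is $s$-sparse.

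The pair $(\theta,\Theta)$ belongs to a countable list that depends only on $f$. For each pair in this list, let $\mathcal Z$ be the set of solutions $N$ of \eqref{eq:twist} with some $s$-sparse $\tilde\Theta$. A solution of rank $r$ has $\rk(\tilde\Theta-\Theta)\le2r$, and the solutions for fixed $\tilde\Theta$ form a translate of $\mathcal L_{\theta A}$. Thus \eqref{eq:nlcount} holds again. For $C$ outside a countable union of null sets, $CN=0$ forces $N=0$, a contradiction.

Hence $h$ is the identity, and \eqref{eq:conj} gives $\tilde f=f$.
\end{proof}

\begin{remark}
For $2\le s\le n$, fewer than $s$ sensors do not suffice in general. Let $f(x)=\Lambda x$, with $\Lambda$ diagonal and cyclic. Choose a small nonzero $v\in\Ker C$ supported on $s$ nodes, and an index $j$ with $v_j\ne0$. The coordinate change $I+ve_j^\top$ preserves $C$ and $s$-sparsity, but changes the state.
\end{remark}

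\section{Examples}\label{sec:ex}
The first example illustrates the sensor counts. The other two explain restrictions in Theorem~\ref{thm:main}.

\begin{example}
Consider a planar grid in which each node interacts with itself and its four neighbors through unknown coefficients. One node is actuated, and one node at an unknown location is disturbed. Then $s=6$ and $\kappa=m=1$. For any record with $g=0$, thirty generic sensors determine all states, whatever the size of the grid. The reconstruction does not use the fact that the graph is a grid.

Similarly, consider an analytic chain $x_i(k+1)=f_i(x_{i-1}(k),x_i(k),x_{i+1}(k))$ with $f(0)=0$ and $\partial f_i/\partial x_{i-1}\ne0$ at the origin for $i\ge2$. Its linearization is cyclic and $s=3$. By Theorem~\ref{thm:nonlinear}, fourteen sensors suffice for any length.
\end{example}

\begin{example}[The sensors cannot be chosen for all records at once]
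Let $C$ have $p<n$ rows, and take a nonzero $v\in\Ker C$. On the support of $v$, let $A$ be a cyclic permutation conjugated by the diagonal matrix of the nonzero entries of $v$. Elsewhere, let $A$ be diagonal with distinct entries in $(0,1)$. Then $A$ is $1$-sparse and cyclic, and $Av=v$. The system $x(k+1)=Ax(k)$ has a record with $g=0$, and $x(k)+v$ is another solution with the same output. The exceptional set of matrices $C$ must therefore depend on the record.
\end{example}

\begin{example}[A sparse leading matrix is not enough]
Let $x_1(k)=1$ and $x_i(k)=\lambda_i^k$ for $i\ge2$, with distinct $\lambda_i\in(0,1)$. This record has $g=0$ when $T\ge n$. For any $C$ with $p<n$, take a small nonzero $v\in\Ker C$ and put $x'=x+v$. The quantities
\[
b_1=x'_1(k),\qquad b_i=x'_i(k+1)-\lambda_ix'_i(k)\quad(i\ge2)
\]
are constant, and $b_1\ne0$. Keep the equation $x'_1(k+1)=x'_1(k)$. For $i\ge2$, use the equation $b_i=0$ if it holds. Otherwise use $b_i=a_ib_j$, where $j<i$ is the largest index with $b_j\ne0$ and $a_i$ is the ratio of the two constants.

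This is a descriptor model for $x'$ in which $E$ is invertible and $[E\;\,A]$ is $4$-sparse. Thus, if ``diagonal'' is weakened to ``sparse'' for the unknown matrix $E$, then $n$ sensors are needed in the worst case.
\end{example}

\section{Conclusion}
For sparse descriptor systems with a diagonal leading matrix and known generic sensors, the state and disturbance records used in data-driven observer design are determined by input--output data. The worst-case number of sensors has order $s(g+1)+\kappa+m$ and does not depend on the state dimension. The same counting method fixes the physical coordinates of autonomous analytic sparse networks near an equilibrium with cyclic linearization. The exact constant in the sensor count, the conditioning of the reconstruction, and the existence of an efficient algorithm remain open.

\end{document}
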